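\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assump}[theo]{Assumptions}
\newtheorem{aim}[theo]{Aims}
\newtheorem{rema}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\BC}{\mathcal B}\newcommand{\CC}{\mathcal C}
\newcommand{\EC}{\mathcal E}\newcommand{\FC}{\mathcal F}
\newcommand{\GC}{\mathcal G}\newcommand{\KC}{\mathcal K}
\newcommand{\OC}{\mathcal O}\newcommand{\PC}{\mathcal P}
\newcommand{\QC}{\mathcal Q}\newcommand{\VC}{\mathcal V}
\newcommand{\WC}{\mathcal W}\newcommand{\XC}{\mathcal X}
\newcommand{\YC}{\mathcal Y}\newcommand{\ZC}{\mathcal Z}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\diam}{diam}

\title{Nearly exact bounded-error state estimation of fixed-dimension LTV systems in polylogarithmic amortized time}
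\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time-varying system with zonotope-bounded disturbances is observed through sporadic strip, halfspace and equality constraints, which may arrive late and in any order. We show that the set of states compatible with the whole record can be followed online to any relative accuracy. In fixed dimension, a deterministic algorithm returns, for the present state or any past one, a polytope containing this set. Once shrunk by a factor $1+\varepsilon$, the polytope contains only states compatible with the record up to a numerical tolerance $\eta$. On a record of length $T$, the amortized number of arithmetic operations is polynomial in $\log T$, $1/\varepsilon$ and $\log(1/\eta)$. The data are assumed consistent and the state is assumed to stay in a known box. No observability, stability or rank condition is needed.

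In arbitrary dimension, and for each fixed $\omega>0$, a second algorithm returns an ellipsoid for which the factor is polynomial in the dimension and independent of $T$. Its amortized cost is $T^\omega$ times a polynomial in the dimension and $\log(1/\eta)$. Both algorithms store the record, and we show that memory linear in $T$ is necessary when $\eta$ is a small multiple of $T^{-2}$. Under the Strong Exponential Time Hypothesis, a constant factor cannot be obtained at an amortized cost $T^{1-\omega}$ times such a polynomial.
\end{abstract}

\section{Notations and definitions}\label{sec_not}
\begin{enumerate}
\item $\BC_p^d$ is the unit ball of $\R^d$ for the $p$-norm. Sums of sets are Minkowski sums, and $\aco\YC$ is the convex hull of $\YC\cup(-\YC)\cup\{0\}$.
\item \emph{Cancellation} refers to the following fact, which is seen on support functions: if $\KC$ is compact and convex, $\CC$ is bounded and nonempty, and $\YC+\CC\subset\KC+\CC$, then $\YC\subset\KC$.
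\item A \emph{trajectory} on a time interval $I=[s,t]$, $s<t$, is a vector $\xi=(\xi_s,\ldots,\xi_t)$ with blocks in $\R^\nu$. Its \emph{ends} are $\pi_I\xi:=(\xi_s,\xi_t)\in\R^d$, where $d:=2\nu$. We write $\BC:=\BC_\infty^d$.
\item \emph{Step} $k$ is the interval $[k-1,k]$. An inequality $a^T\xi\le b$ \emph{of step $k$} involves only $\xi_{k-1}$ and $\xi_k$. It holds \emph{at tolerance} $\gamma$ if $a^T\xi\le b+\gamma$.
\item An \emph{operation} is an arithmetic operation, a square root or a comparison of real numbers. $C$ denotes an absolute constant, and $C_\nu$, $C_L$ depend only on their subscript. Their values may change from line to line.
\end{enumerate}

\section{Problem formulation}\label{sec_pb}
We take the model of Becis-Aubry \cite{Bec}, with a polytope as the initial set:
\begin{gather}
x_k=A_{k-1}x_{k-1}+B_{k-1}\tau_{k-1}+R_{k-1}w_{k-1},\qquad w_{k-1}\in\BC_\infty^m,\label{sys}\\
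\underline y\le f^Tx_t\le\overline y.\label{meas}
\end{gather}
The state $x_k\in\R^n$ and the disturbance are unknown. The matrices and the input $\tau_{k-1}$ are revealed at time $k$. A measurement \eqref{meas} is a strip, a halfspace (one bound is infinite) or a hyperplane ($\underline y=\overline y$). It may reach the estimator at any time $k\ge t$.

\begin{assump}\label{assum}\leavevmode
\begin{enumerate}
\item A bound $\|x_k\|_\infty\le X_{\max}$ is known, and is treated as part of the data.
\item The data are consistent: at every moment, some trajectory satisfies all the relations received so far.
\end{enumerate}
\end{assump}

Put $\xi_k:=(x_k/X_{\max},w_{k-1})\in\R^\nu$, where $\nu:=n+m$ and $w_{-1}$ is a dummy variable. The initial set, \eqref{sys} and \eqref{meas} then become a stream of inequalities, each assigned to one step and normalized so that
\begin{equation}\label{chain}
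a^T\xi\le b,\qquad\|a\|_1=1.
\end{equation}
An equality counts as two inequalities. From the outset, each step $k$ also carries the $2d$ \emph{box inequalities} $\|(\xi_{k-1},\xi_k)\|_\infty\le1$. An inequality with $b>1$ follows from these at every tolerance and is discarded, while $b<-1$ would contradict consistency. Hence $|b|\le1$. Our algorithms use only the form \eqref{chain}, so a time update and a measurement update are handled in the same way.

The stream is interleaved with \emph{queries}, each naming a time $t$. Let $T\ge4$ bound the number of time steps, the number of inequalities in the stream and the number of queries. The \emph{amortized cost} is the total number of operations divided by $T$. If $T$ is unknown, one doubles a guess and replays the stored inequalities, which changes only the constants.

Fix a horizon $N\ge T$. Steps that have not yet occurred carry only their box inequalities, so they do not constrain the others. At a given moment, let $\FC_I^\gamma$ be the polytope of trajectories on $I$ that satisfy, at tolerance $\gamma$, all the inequalities received for the steps of $I$. Put $\FC^\gamma:=\FC^\gamma_{[0,N]}$, and let $\XC_t^\gamma\subset\R^n$ be the set of values of $x_t$ on $\FC^\gamma$. Then $\XC_t:=\XC_t^0$ is the \emph{exact feasible set}: the filtering set if $t$ is the present time, and the smoothing set if $t$ is in the past. Fix a numerical tolerance $0<\eta\le1/4$.

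\begin{defi}\label{def_cons}
A convex set $\hat\XC$ with a point $\hat x\in\hat\XC$ is an \emph{enclosure of conservatism} $\Gamma\ge1$ for the time $t$ if
\[
\XC_t\subset\hat\XC\qquad\text{and}\qquad\hat x+\Gamma^{-1}(\hat\XC-\hat x)\subset\XC_t^\eta.
\]
\end{defi}
The comparison is with the set determined by the record actually observed, however small or thin that set is. No worst-case error bound enters the definition.

\begin{aim}\label{aims}
Each query should be answered by a set and an estimate such that
\begin{enumerate}
\item the set contains the true state;
\item the estimate is compatible with the entire record, at tolerance $\eta$;
\item the conservatism depends neither on the system nor on $T$;
\item the amortized cost is far below that of reading the record.
\end{enumerate}
\end{aim}

Our main result, Theorem \ref{th_main}, meets these aims with $\Gamma=1+\varepsilon$ and a cost polylogarithmic in $T$, for fixed $\nu$. Theorem \ref{th_ell} meets them with $\Gamma$ and the cost both polynomial in $\nu$, the cost containing an arbitrarily small power of $T$.

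Earlier estimators give up the third or the fourth aim. The exact recursion goes back to Witsenhausen \cite{Wit}. Hill, Luo and Schwerdtfeger \cite{HLS} accelerate it for time-invariant scalar plants, but its cost still follows the number of faces of $\XC_k$. Constrained zonotopes \cite{Sco} represent $\XC_k$ exactly, with a size that grows with $k$. By the theorem of Dong, Lee and Ye \cite{DLY}, one support value of $\XC_k$ can be computed to high accuracy in time nearly linear in $k$. Doing so at each step takes nearly quadratic time in total.

On the other side, the ellipsoidal recursions of Schweppe \cite{Sch}, Bertsekas and Rhodes \cite{BR} and Fogel and Huang \cite{FH} have a constant cost per step. So does the one in \cite{Bec}, which treats the three kinds of measurement together. That paper asks for an estimate satisfying the constraints and for a set free of conservatism, and our second and third aims come from there. Its ellipsoids are optimized for one sum or one cut at a time, which does not compare them with $\XC_k$. Cong, Wang and Zhou \cite{CWZ} obtain uniformly bounded sets for detectable time-invariant systems. Relative guarantees are known for special cases, such as reachable sets without measurements \cite{Kuh} and symmetric polytopes without dynamics \cite{MMO}. We know of no earlier method that achieves a conservatism independent of $T$ for \eqref{sys}--\eqref{meas} at a sublinear amortized cost.

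\begin{rema}
The tolerance is relative to $X_{\max}$ and enters the costs only through $\log(1/\eta)$. A generous box and a tolerance at rounding level are therefore affordable. If $m$ is large, the columns of $R_k$ can be added in $m$ successive steps. This gives $\nu=n+1$, provided that $X_{\max}$ also bounds the partial sums.
\end{rema}

\section{Consistency test of a growing record}\label{sec_mon}
Both estimators rely on the following device.

\begin{defi}\label{def_mon}
Let $S\ge4$ and $0<\gamma\le1/4$. A \emph{monitor} of size $S$ and tolerance $\gamma$ receives inequalities $a_i^T\xi\le b_i$ one at a time, with $\|a_i\|_1\le1$ and $|b_i|\le2$. They concern an interval of at most $S$ steps, with at most $S$ inequalities per step, and they need not be consistent. The monitor is \emph{open} at first and may \emph{close} for good.
\begin{enumerate}
\item If it is open after processing an inequality, some trajectory satisfies all those received at tolerance $\gamma$.
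\item When it closes, it returns weights $u_i>0$ such that
\begin{equation}\label{cert}
\sum_iu_i(b_i-a_i^T\xi)<0\qquad\text{whenever }\|\xi\|_\infty\le2.
\end{equation}
\end{enumerate}
\end{defi}
In particular, a monitor stays open as long as its inequalities have an exact solution with $\|\xi\|_\infty\le2$.

We look for the weights by decreasing a logarithmic barrier with moves that are short in a weighted $1$-norm. This scheme was introduced for network flows by Chen et al.\ \cite{CKL1} and made incremental in \cite{BLS,CKL2}. There the moves are cycles of a graph. Here they are found by compressing the record along a tree.

\subsection{Compression of the possible moves}
Each inequality has a weight $u_i>0$ and a reference weight $\bar u_i>0$. Put $g_i:=\bar u_i(b_i+\gamma)-1$. A vector $e$ with one entry per inequality has the \emph{residual} $\sum_ie_i\bar u_ia_i$ and the \emph{gain} $\sum_ie_ig_i$.

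Take a complete $\alpha$-ary tree of even height $H$ with $\alpha^{H/2}\ge S+2$. Pad the interval to $\alpha^{H/2}$ steps, with at least one empty step at each end. The upper $H/2$ levels subdivide time, and the lower $H/2$ levels subdivide the inequalities of one step. Only occupied leaves and their ancestors are stored.

Each node $v$ thus spans an interval $[s_v,t_v]$. A vector $e$ supported below $v$ is \emph{balanced} at $v$ if its residual vanishes at all times strictly between $s_v$ and $t_v$. Its \emph{signature}, a point of $\R^{d+1}$, consists of the blocks $s_v$ and $t_v$ of its residual, together with its gain. Because of the padding, the vectors balanced at the root are those with zero residual.

Each node keeps a short list of balanced vectors, its \emph{atoms}. The atom of a leaf is its unit vector. An atom of an internal node is a combination of the children's atoms, with a coefficient vector of $1$-norm at most one. Only these coefficients and the signatures are stored. Balance is a linear condition $Gc=0$ on the coefficient vector $c$, with at most $(\alpha-1)\nu$ rows, and the signature is a linear function $\Sigma c$. The atoms are chosen by the next lemma. Its two parts are versions of the grid kernel of \cite{AHV} and of the barycentric spanner of \cite{AK}.

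\begin{lemm}\label{lem_sel}
Let $\Sigma\in\R^{(d+1)\times P}$, let $G$ have $P$ columns, and put $\WC:=\BC_1^P\cap\ker G$. One can compute $c_1,\ldots,c_p\in\WC$ with $\Sigma\WC\subset\kappa_0\aco\{\Sigma c_1,\ldots,\Sigma c_p\}$ in either of two ways:
\begin{enumerate}
\item with $\kappa_0=1+1/H$ and $p\le C_\nu H^{d+1}$, in $C_\nu(PH)^{C\nu}$ operations, if $G$ has at most $\nu$ rows;
\item with $\kappa_0=4(d+1)$ and $p\le d+1$, in a number of operations polynomial in the sizes of $\Sigma$ and $G$.
\end{enumerate}
\end{lemm}
\begin{proof} See Appendix \ref{app_sel}.\end{proof}

\subsection{The monitoring algorithm}
Put $\kappa:=\kappa_0^H$ and $h:=1/(8\kappa)$. Let $E_v$ be the matrix, never formed, whose columns are the atoms of $v$. Each node has a \emph{buffer} $q_v$ with one entry per atom. The weights are represented by
\begin{equation}\label{repr}
u_i=\bar u_i(1+p_i),\qquad p:=\sum_vE_vq_v.
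\end{equation}
Two actions leave $u$ unchanged.
\begin{itemize}
\item To \emph{push} an internal node $v$, rewrite $E_vq_v$ in the children's atoms using the stored coefficients, add the result to the children's buffers, and set $q_v\gets0$.
\item To \emph{refresh} a leaf $i$, push its ancestors from the root down, set $\bar u_i\gets\bar u_i(1+q_i)$ and $q_i\gets0$, and recompute the atoms and signatures from this leaf up to the root.
\end{itemize}
In Algorithm \ref{alg_mon}, $\mu$ counts all the moves made since the monitor was created.

\begin{algorithm}[H]
\caption{Arrival of the $j$th inequality at an open monitor}\label{alg_mon}
\begin{algorithmic}[1]
\STATE push the ancestors of the new leaf, from the root down;
\STATE create the leaf with $\bar u_j=1$, $q_j=0$, and recompute the atoms up to the root;
\WHILE{some atom of the root has a gain of modulus $>1/\kappa$}
\STATE (\emph{move}) add $\pm h$ to its entry in the root buffer, with the sign opposite to the gain; $\mu\gets\mu+1$;
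\WHILE{some node has $\|q_v\|_1>h/(H+1)$}
\STATE (\emph{cleaning}) push it, or refresh it if it is a leaf;
\ENDWHILE
\IF{$4h^2\mu>j(4+\log(1/\gamma))$}
\STATE push all buffers down to the leaves, close, and return $u$;
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th_mon}
Algorithm \ref{alg_mon} is a monitor. It processes $j$ inequalities in at most $jW\log(1/\gamma)$ operations, where, according to the choice of the tree and of the atoms,
\begin{enumerate}
\item $W=C_\nu(\log S)^{C\nu^2}$ (\emph{first kind}); or
\item $W=C_L\nu^{CL}S^{C/L}$, for any chosen integer $L\ge1$ (\emph{second kind}).
\end{enumerate}
\end{theo}
\begin{proof} See Appendix \ref{app_mon}.\end{proof}

\section{Polytopic estimator (fixed dimension)}\label{sec_poly}
A monitor does not describe $\XC_t$. It can be asked whether $\XC_t$ meets a small cube, but the question cannot be withdrawn afterwards, and a new monitor for each query would read the whole record. We therefore attach permanent questions to dyadic time intervals. The filtering sets grow and shrink as time passes, whereas the set of possible ends of a fixed interval can only shrink. Its questions seldom need to be renewed.

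Let $N$ be the least power of two with $N\ge T$, and let $0<\varepsilon\le1$. Put
\[
\ell:=1+\log_2N,\quad r:=\frac{2^{-d}}{(d+2)!},\quad
\delta:=\Big\lceil\frac{100\ell}{\varepsilon r^2}\Big\rceil^{-1},\quad
\gamma:=\frac{\eta\delta^2}2.
\]
Divide $\BC$ into $(2/\delta)^d$ closed cubes of side $\delta$, called \emph{cells}. All the monitors of this section are of the first kind, with tolerance $\gamma$.

\subsection{Time and measurement updates}
Each dyadic interval $I\subset[0,N]$ has a \emph{frame}: an affine bijection $\varphi_I$ of $\R^d$ such that
\begin{equation}\label{frame}
\varphi_I(\pi_I\FC^{\eta/2})\subset\BC.
\end{equation}
Initially $\varphi_I(z)=z/2$. A \emph{frame inequality} has the form $f^T\varphi_I(\pi_I\xi)\le\beta$, with $\|f\|_1=1$ and $|\beta|\le1$. It is multiplied by $\eta/2$ before being passed to a monitor.

Such an inequality involves both ends of $I$. To give it the form of a one-step inequality, a monitor for $I=[s,t]$ works on the \emph{folded} trajectory, whose $i$th block is $(\xi_{s+i},\xi_{t-i})$ for $0\le i\le(t-s)/2$. A middle state is listed only once, and unused coordinates or blocks are added if needed. Every original step then involves at most two consecutive blocks, and both ends lie in the first block. Folding only replaces $\nu$ by $2\nu$ and multiplies $S$ by a constant in Theorem \ref{th_mon}.

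For each cell $\CC$, the interval $I$ runs one monitor. It receives the $2d$ frame inequalities stating that $\varphi_I(\pi_I\xi)\in\CC$. It also receives each inequality of each step of $I$, with $b$ replaced by $b+\eta/2$. An update consists in storing the new inequality and passing it to the monitors of the $\ell$ intervals that contain its step. Let $\OC_I$ be the convex hull of the cells whose monitors are open.

\subsection{The query algorithm}
Choose a step that has $t$ as an end. Together with the siblings of the nodes on its path to the root of the dyadic tree, it divides $[0,N]$ into $\ell$ intervals $I_1,\ldots,I_\ell$. We abbreviate the subscript $I_j$ to $j$. A \emph{coarse trajectory} $z$ consists of the states at the $\ell+1$ break points. For a coarse trajectory, each $I_j$ is a single step.

\begin{algorithm}[H]
\caption{Query at time $t$}\label{alg_q}
\begin{algorithmic}[1]
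\STATE compute the facet inequalities of $\OC_1,\ldots,\OC_\ell$;
\FOR{$j=1,\ldots,\ell$}
\STATE for each cell $\CC$ of $I_j$ with an open monitor, run a temporary monitor on coarse trajectories, with the frame inequalities stating that $\varphi_i(\pi_iz)\in\OC_i$ for all $i$ and that $\varphi_j(\pi_jz)\in\CC$;
\STATE $\YC_j\gets$ convex hull of the cells whose temporary monitors stay open;
\STATE choose vertices $v_0,\ldots,v_d$ of $\YC_j$ maximizing $|\det V|$, where $V:=[v_1-v_0\ \cdots\ v_d-v_0]$; $c_j\gets(v_0+\cdots+v_d)/(d+1)$;
\IF{$|\det V|\le1/2$}
\STATE (\emph{zoom}) $\varphi_j\gets V^{-1}(\varphi_j-v_0)$; rebuild the monitors of $I_j$ from the stored inequalities; restart at line 1;
\ENDIF
\ENDFOR
\STATE for an $I_j$ having $t$ as an end, return the $x_t$-components $\hat\XC$ of $\varphi_j^{-1}(\YC_j)$ and $\hat x$ of $\varphi_j^{-1}(c_j)$.
\end{algorithmic}
\end{algorithm}

Intersecting approximations of convex sets can give a very poor approximation of their intersection. The next lemma shows that this does not happen when no interval needs a zoom. Each interval then supplies a coarse trajectory lying deep inside its own constraints, and a small admixture of these $\ell$ trajectories repairs all the errors at once.

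\begin{lemm}\label{lem_glue}
Algorithm \ref{alg_q} preserves \eqref{frame}. Over the whole record, each interval is zoomed at most $d\log_2(4/\eta)$ times. When the algorithm returns, we have, for every $j$,
\[
c_j+r\BC\subset\YC_j,\qquad
\varphi_j(\pi_j\FC^{\eta/2})\subset\YC_j\subset\varphi_j(\pi_j\FC^\eta)+\tfrac{\varepsilon r}2\BC.
\]
\end{lemm}
\begin{proof} See Appendix \ref{app_glue}.\end{proof}

\begin{theo}[Main result]\label{th_main}
Under Assumptions \ref{assum}, for any order of arrival of the inequalities and queries, the estimator above answers each query with a polytopic enclosure of conservatism $1+\varepsilon$, in the sense of Definition \ref{def_cons}. It is deterministic, and its amortized cost is at most
\[
C_\nu\Big(\frac{\log T}{\varepsilon}\Big)^{C\nu^2}\log^2\frac1\eta.
\]
\end{theo}
\begin{proof} See Appendix \ref{app_main}.\end{proof}

\begin{rema}
The bound holds for every record. It therefore also holds in closed loop, where inputs, sensors and thresholds are chosen from the previous answers.
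\end{rema}

\section{Ellipsoidal estimator (arbitrary dimension)}\label{sec_ell}
The number of cells is exponential in $\nu$. To avoid them, we give each interval an ellipsoid and a small parallelotope of ends known to be feasible. Its subintervals consider only the trajectories whose ends lie in this parallelotope. These trajectories contain a reduced copy of the whole feasible set, so a dilation recovers an outer bound.

Fix an integer $L\ge1$ and put
\[
\alpha:=\lceil T^{1/L}\rceil,\quad N:=\alpha^L,\quad\Lambda:=4d^2,\quad
\rho:=\eta\Lambda^{-L},\quad\gamma:=\frac{\rho^2}{20d^2}.
\]
Repeated division of $[0,N]$ into $\alpha$ equal parts gives a tree of intervals of depth $L$. Each interval $J$ other than the root has a center $c_J$ and an invertible matrix $M_J$. Define
\begin{gather*}
\EC_J:=c_J+M_J\BC_2^d,\qquad\PC_J:=c_J+\Lambda^{-1}M_J\BC,\\
\QC_J:=\{\xi\in\FC_J^\eta:\pi_J\xi\in\PC_J\},\qquad\QC_{[0,N]}:=\FC^\eta.
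\end{gather*}
If $I$ is the parent of $J$, put $\VC_J:=\pi_J\QC_I$. The algorithm maintains
\begin{equation}\label{sand}
\PC_J\subset\VC_J\subset\EC_J
\end{equation}
by the shallow-cut ellipsoid method of Yudin and Nemirovski (see \cite[Chapter 3]{GLS}).

The \emph{probes} of $J$ are the $2d$ points $c_J\pm M_J\mathrm e_i/(2d)$, where $\mathrm e_1,\ldots,\mathrm e_d$ is the canonical basis. Each probe $p\in2\BC$ has a monitor of the second kind with tolerance $\gamma$, working on the folded interval $I$. It receives the inequalities of $\QC_I$, normalized as in \eqref{chain}, and the $2d$ inequalities stating that $\pi_J\xi=p$. To \emph{reset} $J$ is to set $\EC_J\gets2\sqrt d\,\BC_2^d$ and build new monitors.

\begin{algorithm}[H]
\caption{Adjustment of an interval $J$}\label{alg_ell}
\begin{algorithmic}[1]
\WHILE{some probe $p$ lies outside $2\BC$ or has a closed monitor}
\STATE from a coordinate of $p$ or from \eqref{cert}, obtain a halfspace that contains $\VC_J$ and has $p$ on its boundary;
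\STATE replace $\EC_J$ by the shallow-cut ellipsoid of Appendix \ref{app_ell}, and build monitors for the new probes;
\ENDWHILE
\IF{$J$ has just been reset or $\EC_J$ has changed}
\STATE reset and adjust each child of $J$;
\ENDIF
\end{algorithmic}
\end{algorithm}

At the start, the children of the root are reset and adjusted. When an inequality arrives, the intervals $I$ containing its step are visited from the root down. For each child $J$ of $I$, the inequality is passed to those monitors of $J$ that do not yet have it, and $J$ is adjusted. A query at time $t$ uses a leaf $J$ having $t$ as an end. It returns the $x_t$-components of $c_J+2\Lambda^{L-1}M_J\BC_2^d$ and of $c_J$.

\begin{theo}\label{th_ell}
Under Assumptions \ref{assum}, for any order of arrival, this deterministic estimator answers each query with an ellipsoid and its center. They form an enclosure of conservatism $2(4\nu)^{2L}$, in the sense of Definition \ref{def_cons}. The amortized cost is at most
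\[
C_L\Big(\nu\log\frac1\eta\Big)^{CL}T^{C/L}.
\]
\end{theo}
\begin{proof} See Appendix \ref{app_ell}.\end{proof}

\section{Algorithm properties and lower bounds}\label{sec_prop}
\subsection{Algorithm properties}
Definition \ref{def_cons} has the following immediate consequences for both estimators.
\begin{enumerate}
\item The true state belongs to $\hat\XC$.
\item Since $\hat x\in\XC_t^\eta$, the estimate lies on one trajectory that satisfies the dynamics and all the measurements at tolerance $\eta$.
\item In every norm, $\|x_t-\hat x\|\le\diam\XC_t^\eta$. On the same record, no estimate can guarantee an error below $\frac12\diam\XC_t$.
\item If an ellipsoid $\EC$ contains $\XC_t^\eta$, a translate of $\Gamma\EC$ contains $\hat\XC$. Hence the least volume and the least sum of squared axes of an ellipsoid containing $\hat\XC$ are within factors $\Gamma^n$ and $\Gamma^2$ of those for $\XC_t^\eta$. The two size criteria of \cite{Bec} are thus controlled with respect to the whole record.
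\end{enumerate}

\begin{rema}
The costs are amortized, and a single update or query may be slow. They count exact real operations, and rounding errors are not analyzed. The constants are large, and no claim is made about practical running times or about input-to-state stability.
\end{rema}

\subsection{Lower bounds}
Both estimators store the record. At small tolerance, linear memory is needed for any bounded conservatism.

\begin{propo}\label{pr_mem}
Let $n=2$, let $s\ge1$ be an integer and let $\eta<1/(6\Gamma s^2)$. A deterministic estimator with conservatism $\Gamma$ on all consistent records of at most $s+3$ inequalities must have at least $2^s$ different memory states.
\end{propo}
\begin{proof} See Appendix \ref{app_mem}.\end{proof}

The cost in Theorem \ref{th_main} is not polynomial in $\nu$, and the conservatism in Theorem \ref{th_ell} is not constant in $\nu$. Under the Strong Exponential Time Hypothesis (SETH), these two features cannot both be removed, even for a single coordinate.

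\begin{propo}\label{pr_seth}
Assume SETH, and fix $\Gamma\ge1$ and $\omega>0$. On rational data satisfying Assumptions \ref{assum}, no word-RAM algorithm with amortized time $(\nu\log(1/\eta))^{O(1)}T^{1-\omega}$ can answer every query with an interval that contains the range of the last coordinate on $\XC_t$ and is at most $\Gamma$ times as long as its range on $\XC_t^\eta$.
\end{propo}
\begin{proof} See Appendix \ref{app_seth}.\end{proof}

\appendix
\section{Proofs of the results of Section \ref{sec_mon}}
\subsection{Proof of Lemma \ref{lem_sel}}\label{app_sel}
If $\Sigma\WC=\{0\}$, the empty list suffices. Otherwise let $D\le d+1$ be the dimension of $\Sigma\WC$.

\emph{Part 1.} The subspace $\ker G$ has codimension at most $\nu$. Each vertex of $\WC$ therefore lies in a face of $\BC_1^P$ of dimension at most $\nu$, and has at most $\nu+1$ nonzero entries. Enumerate the vertices and list their images under $\Sigma$.

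Gaussian elimination with partial pivoting, applied to the matrix whose rows are these images, selects $D$ of them as a basis. All the multipliers have modulus at most one, so every listed point has coordinates of modulus at most $2^D$ in this basis. Divide this coordinate box into cubes of side $1/(HD)$. Keep the basis and one listed point from each occupied cube, together with the corresponding vertices of $\WC$. Each listed point differs from a kept point by a combination of the basis whose coefficients have $1$-norm at most $1/H$. It therefore lies in $(1+1/H)\aco\{\text{kept points}\}$. The bounds on $p$ and on the cost follow by counting cubes and supports.

\emph{Part 2.} Let $U$ be the orthogonal complement of $\ker\Sigma\cap\ker G$ in $\ker G$. Start from an orthonormal basis of $U$ multiplied by $P^{-1/2}$. These vectors $c_1,\ldots,c_D$ belong to $\WC$. Since $\WC\subset\BC_2^P$, Hadamard's inequality shows that no choice of $D$ points of $\WC$ makes $|\det(\Sigma c_1,\ldots,\Sigma c_D)|$, computed in $\Sigma U$, exceed $P^{D/2}$ times its initial value.

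The $i$th coordinate of $\Sigma c$ in the current basis is a linear form in $c$. Within $\ker G$, the body $\WC$ lies between the centered Euclidean balls of radii $P^{-1/2}$ and $1$. The ellipsoid method \cite{GLS} thus finds, in polynomially many operations, a point $c\in\WC$ attaining at least half the maximum of this form. If the value found exceeds $2$, replace $c_i$ by $c$, which at least doubles the determinant. After at most $(D/2)\log_2P$ replacements, no index $i$ gives a further one. All coordinates on $\Sigma\WC$ then have modulus at most $4$, which proves the inclusion.\qed

\subsection{Proof of Theorem \ref{th_mon}}\label{app_mon}
\emph{Quality of the atoms.} By induction, each atom of $v$ is balanced at $v$ and has $1$-norm at most one. Let $\ZC_v$ be the set of signatures of all vectors with these two properties. We claim that, at height $i$,
\begin{equation}\label{qual}
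\ZC_v\subset\kappa_0^i\aco\{\text{signatures of the atoms of }v\}.
\end{equation}
This is clear at a leaf. Let $e$ be balanced at an internal node $v$, with $\|e\|_1\le1$. Its restrictions to the children are balanced there, and their norms add up to $\|e\|_1$. By induction, each restriction has the same signature as a combination of the child's atoms, and all the coefficients together form a vector $c$ with $\|c\|_1\le\kappa_0^{i-1}$. Balance at $v$ and the signature at $v$ depend only on the signatures at the children. So $Gc=0$, and $\Sigma c$ is the signature of $e$. Lemma \ref{lem_sel} gives \eqref{qual}.

Whenever a leaf is created or a reference weight changes, the atoms of all its ancestors are recomputed. Hence \eqref{qual} always refers to the current $\bar u$. At those moments the ancestors have zero buffers, so the recomputation does not affect \eqref{repr}.

\emph{Property 1.} Suppose that the outer loop ends with the monitor open. By \eqref{qual} at the root, $|g^Te|\le\|e\|_1$ for all $e$ with zero residual. By the Hahn--Banach theorem, there is $g'$ with $\|g'\|_\infty\le1$ such that $g-g'$ is orthogonal to all such $e$. Thus $g_i-g'_i=\bar u_ia_i^T\xi$ for some $\xi$ and all $i$, and
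\[
\bar u_i(b_i+\gamma-a_i^T\xi)=1+g_i'\ge0.
\]

\emph{Property 2.} New weights equal $1$. A move adds $h\bar u_ie_i$ to $u_i$, where $e$ has zero residual, $\|e\|_1\le1$ and $g^Te<-1/\kappa=-8h$. Consequently
\begin{equation}\label{inv}
\sum_iu_ia_i=\sum_ia_i
\end{equation}
at all times.

We need $|p_i|$ to be small before each move. After a cleaning loop, every buffer has norm at most $h/(H+1)$. A leaf lies below $H+1$ nodes, itself included, so $|p_i|\le h$. Lines 1 and 2 leave the existing $p_i$ unchanged and give $p_j=0$ to the new leaf. Hence $|p_i|\le h$ before every move, and $|p_i|\le2h\le1/4$ just after it. In particular, the weights stay positive.

Consider $\Phi:=\sum_i\big((b_i+\gamma)u_i-\log u_i\big)$. An arrival increases $\Phi$ by at most $3$. A move changes it by
\[
h\,g^Te+\sum_i\int_{p_i}^{p_i+he_i}\frac{y}{1+y}\,dy\le-8h^2+4h^2=-4h^2,
\]
because the integrand has modulus at most $4h$. When the monitor closes, we therefore have $\Phi\le3j-4h^2\mu<-j-j\log(1/\gamma)$. Since $\gamma u-\log u\ge1-\log(1/\gamma)$ for all $u>0$, it follows that $\sum_iu_ib_i<-2j$. By \eqref{inv}, $\sum_iu_ia_i^T\xi\ge-2j$ whenever $\|\xi\|_\infty\le2$. This proves \eqref{cert}.

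\emph{Cost.} The closing rule gives $\mu\le1+16\kappa^2j(4+\log(1/\gamma))$. Put
\[
\Psi:=\sum_v(1+\operatorname{height}v)\|q_v\|_1.
\]
A move increases $\Psi$ by at most $h(H+1)$. A push of $v$ decreases it by at least $\|q_v\|_1$, since each stored coefficient vector has $1$-norm at most one. A refresh decreases it by at least the initial $|q_i|$: the final buffers do not depend on that entry, and the pushes do not increase $\Psi$. So each cleaning removes more than $h/(H+1)$, and there are at most $(H+1)^2\mu$ cleanings.

Overfull buffers are kept in a list, which is updated whenever a buffer changes. Each cleaning and each arrival takes at most $H$ pushes and $H$ applications of Lemma \ref{lem_sel}. The final extraction of $u$ takes at most $jH$ pushes.

For the first kind, take $\alpha=2$, $H=2\lceil\log_2(S+2)\rceil$ and part 1 of the lemma. Then $\kappa<3$ and $P\le C_\nu H^{d+1}$, so a node costs $C_\nu H^{C\nu^2}$ operations. For the second kind, take $\alpha=\lceil(S+2)^{1/L}\rceil$, $H=2L$ and part 2. Then $\kappa=(4d+4)^{2L}$, and a node costs $(\alpha\nu)^C$ operations.\qed

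\section{Proofs of the results of Section \ref{sec_poly}}
\subsection{Proof of Lemma \ref{lem_glue}}\label{app_glue}
Property \eqref{frame} holds initially, and it survives the arrival of inequalities because $\FC^{\eta/2}$ only shrinks. Assume that it holds at the start of a pass through Algorithm \ref{alg_q}.

\emph{1. The monitors receive admissible data.} Take $\xi^*\in\FC^0$. By \eqref{chain}, $\FC^{\eta/2}$ contains the cube of half-side $\eta/2$ centered at $\xi^*$. Write $\varphi_I(z)=Uz+u_0$. By \eqref{frame}, each row of $U$ has $1$-norm at most $2/\eta$, and $\|u_0\|_\infty\le1+2/\eta$. Hence
\begin{equation}\label{det}
|\det U|\le(2/\eta)^d.
\end{equation}
After multiplication by $\eta/2$, a frame inequality has $\|a\|_1\le1$ and $|b|\le1+\eta$, as Definition \ref{def_mon} requires. Tolerance $\gamma$ on this inequality means tolerance $\delta^2$ in frame coordinates. On the shifted inequalities of the record, the total tolerance is $\eta/2+\gamma\le\eta$.

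\emph{2. What the cells certify.} Put $\KC_j:=\varphi_j(\pi_j\FC_{I_j}^\eta)$. Every point of a cell with an open monitor is within $\delta+\delta^2\le2\delta$ of $\KC_j$, in the $\infty$-norm. Conversely, let $\xi\in\FC^{\eta/2}$. For each $j$, a cell containing $\varphi_j(\pi_j\xi)$ has an open monitor, so $\varphi_j(\pi_j\xi)\in\OC_j$. The coarse trajectory extracted from $\xi$ then keeps the temporary monitor of that cell open. By convexity,
\begin{equation}\label{incl}
\varphi_j(\pi_j\FC^{\eta/2})\subset\YC_j\subset\OC_j\subset\KC_j+2\delta\BC.
\end{equation}

Write $\psi_j(z):=\varphi_j(\pi_jz)$, and define the convex set of coarse trajectories
\[
\GC:=\{z:\psi_j(z)\in\OC_j+4\delta\BC\text{ for all }j\}.
\]
The polytope $\OC_j\subset\BC$ contains a cell, with center $o$ say. Each of its facet inequalities $f^Ty\le\beta$, with $\|f\|_1=1$, thus has $|\beta|\le1$ and $\beta-f^To\ge\delta/2$. A point satisfying all of them at tolerance $\delta^2$ lies in $o+(1+2\delta)(\OC_j-o)\subset\OC_j+4\delta\BC$. The trajectory certified by an open temporary monitor therefore belongs to $\GC$. Hence
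\begin{equation}\label{coarse}
\YC_j\subset\psi_j(\GC)+2\delta\BC,\qquad\psi_j(\GC)\subset(\KC_j+6\delta\BC)\cap2\BC.
\end{equation}

\emph{3. Zooms.} The set $\YC_j$ contains a cell, so $V$ is invertible. If $v_0+V\lambda$ is a vertex of $\YC_j$, substituting it for $v_i$ multiplies $|\det V|$ by $|\lambda_i|$. By maximality, $\YC_j\subset v_0+V\BC$. With \eqref{incl}, this shows that a zoom preserves \eqref{frame}. A zoom at least doubles $|\det U|$, whose initial value is $2^{-d}$. By \eqref{det}, there are at most $d\log_2(4/\eta)$ zooms per interval.

If instead $|\det V|>1/2$, the entries of $V^{-1}$ have modulus at most $(d-1)!\,2^d$, because those of $V$ have modulus at most $2$. For $y\in r\BC$, this gives $\|V^{-1}y\|_1\le1/(d+1)$. The barycentric coordinates of $c_j+y$ are then nonnegative, so $c_j+r\BC\subset\YC_j$.

\emph{4. Repair of a coarse trajectory.} Suppose that the pass ends without a zoom. By \eqref{coarse}, for each $j$ there is $z^j\in\GC$ with $\|\psi_j(z^j)-c_j\|_\infty\le2\delta$. By \eqref{incl}, $\psi_j(z^j)+(r-2\delta)\BC\subset\KC_j+2\delta\BC$. Since $4\delta\le r/2$, cancellation gives
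\begin{equation}\label{deep}
\psi_j(z^j)+\tfrac r2\BC\subset\KC_j.
\end{equation}
Put $\theta:=12\delta/r$, so that $\ell\theta<1$. For $z\in\GC$, define
\[
z':=(1-\ell\theta)z+\theta(z^1+\cdots+z^\ell).
\]
Fix $j$. Then $z'=\theta z^j+(1-\theta)z''$ with $z''\in\GC$. By \eqref{coarse}, $\psi_j(z'')=y+e$ with $y\in\KC_j$ and $\|e\|_\infty\le6\delta=\theta r/2$. By \eqref{deep},
\[
\psi_j(z')=(1-\theta)y+\theta\Big(\psi_j(z^j)+\frac{1-\theta}\theta e\Big)\in\KC_j.
\]
So, for every $j$, the ends $\pi_jz'$ are joined by a trajectory of $\FC^\eta_{I_j}$. Each inequality belongs to one step, so these pieces concatenate to an element of $\FC^\eta$.

Finally, $\psi_j(\GC)\subset2\BC$ gives $\|\psi_j(z')-\psi_j(z)\|_\infty\le4\ell\theta$. By \eqref{coarse}, every point of $\YC_j$ is then within
\[
2\delta+4\ell\theta\le50\ell\delta/r\le\varepsilon r/2
\]
of $\varphi_j(\pi_j\FC^\eta)$.\qed

\subsection{Proof of Theorem \ref{th_main}}\label{app_main}
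Lemma \ref{lem_glue} gives $\XC_t\subset\hat\XC$. By convexity, it also gives
\[
(1-\tfrac\varepsilon2)\YC_j+\tfrac\varepsilon2c_j+\tfrac{\varepsilon r}2\BC
\subset\YC_j\subset\varphi_j(\pi_j\FC^\eta)+\tfrac{\varepsilon r}2\BC.
\]
Cancel the cube, apply $\varphi_j^{-1}$ and take the $x_t$-component. The result is $\hat x+(1-\varepsilon/2)(\hat\XC-\hat x)\subset\XC_t^\eta$. This suffices, since $\hat x\in\hat\XC$ and $1/(1+\varepsilon)\le1-\varepsilon/2$.

For the cost, let $\Theta$ stand for any quantity bounded by $C_\nu(\log T/\varepsilon)^{C\nu^2}$. Let $m_I$ be the final number of inequalities in the steps of $I$, box inequalities included. Then $m_I\ge2d$ and $\sum_Im_I\le\ell(T+2dN)$.

The interval $I$ has at most $1+d\log_2(4/\eta)$ frames. Each frame has $(2/\delta)^d$ monitors, and each of these receives at most $2m_I$ inequalities during its life. By Theorem \ref{th_mon}, all these monitors, rebuilding included, cost $T\Theta\log^2(1/\eta)$ operations.

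In one pass through Algorithm \ref{alg_q}, every convex hull is taken over at most $(1+2/\delta)^d$ grid points. Its facets and its largest simplex are found by enumeration, in $\Theta$ operations. There are $\Theta$ temporary monitors, each with $\Theta$ inequalities. So a pass costs $\Theta\log(1/\eta)$ operations, apart from the rebuilding already counted. Each pass ends with an answer or a zoom, so there are at most $T+2Nd\log_2(4/\eta)$ passes. The total is again $T\Theta\log^2(1/\eta)$.\qed

\section{Proof of the result of Section \ref{sec_ell}}\label{app_ell}
\emph{1. Consequences of \eqref{sand}.} Suppose that \eqref{sand} holds for a child $J$ of $I$. A trajectory of $\QC_J$ has the same ends on $J$ as some trajectory of $\QC_I$. Splicing it into the latter extends it to an element of $\QC_I$.

Moreover, some $z\in\QC_I$ has $\pi_Jz=c_J$. The set $z+\Lambda^{-1}(\QC_I-z)$ is contained in $\QC_I$, and its ends on $J$ lie in $c_J+\Lambda^{-1}M_J\BC_2^d\subset\PC_J$. Its restriction to $J$ is therefore contained in $\QC_J$.

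By induction, if \eqref{sand} holds along the path from the root to an interval $I$ of depth $j$, then
\begin{itemize}
\item[(a)] every element of $\QC_I$ extends to an element of $\FC^\eta$;
\item[(b)] $\QC_I$ contains a translate of the restriction of $\Lambda^{-j}\FC^\eta$ to $I$.
\end{itemize}
As $\FC^\eta$ contains a cube of half-side $\eta$, (b) implies that $\QC_I$ contains a cube of half-side $\rho$.

\emph{2. Cuts.} The algorithm works from the root down. When $J$ is adjusted, we may thus assume inductively that (a) and (b) hold for its parent $I$. Between two resets of $J$, the parallelotope $\PC_I$ is fixed and $\VC_J$ only shrinks. At a reset, $\VC_J\subset2\BC\subset\EC_J$.

A probe outside $2\BC$ is separated from $\VC_J$ by a coordinate. Suppose instead that the monitor of a probe $p$ closes, and apply \eqref{cert} to $\xi\in\QC_I$. The terms coming from $\QC_I$ are nonnegative. The others sum to $f^T(p-\pi_J\xi)$, for a vector $f$ read from the weights. Thus $f^T(p-v)<0$ for all $v\in\VC_J$, and $f\ne0$ because $\VC_J$ is nonempty.

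Use the coordinates $y=M_J^{-1}(v-c_J)$. In both cases, $\VC_J$ lies in a set $\{y\in\BC_2^d:e^Ty\le1/(2d)\}$ with $\|e\|_2=1$. The standard shallow-cut ellipsoid containing this set \cite[Chapter 3]{GLS} has center $-e/(2d+2)$. Its semi-axis along $e$ is $1-1/(2d+2)$, and its other semi-axes are $\big(1+\frac3{4(d^2-1)}\big)^{1/2}$. The volume is thus multiplied by at most
\[
\exp\Big(\frac3{8(d+1)}-\frac1{2(d+1)}\Big)=\exp\Big(-\frac1{8(d+1)}\Big).
\]
Since $\EC_J\supset\VC_J$ always contains a ball of radius $\rho$, there are at most
\[
n_c:=\lceil8d(d+1)\log(2\sqrt d/\rho)\rceil
\]
cuts between two resets.

\emph{3. The inner inclusion.} When the loop of Algorithm \ref{alg_ell} ends, all the monitors of $J$ are open. For each probe $p$, some $\xi$ satisfies the inequalities of $\QC_I$ at tolerance $\gamma$, with $\|\pi_J\xi-p\|_\infty\le\gamma$. Let $\xi^\circ$ be the center of a cube of half-side $\rho$ in $\QC_I$. Then $(\rho\xi+\gamma\xi^\circ)/(\rho+\gamma)$ belongs to $\QC_I$ and is within $4\gamma/\rho$ of $\xi$. Hence $p\in\VC_J+(5\gamma/\rho)\BC$.

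The ellipsoid $\EC_J$ contains a translate of $\rho\BC$, so $\rho\BC\subset M_J\BC_2^d$ by symmetry. In the coordinates $y$, each point $\pm\mathrm e_i/(2d)$ is therefore within Euclidean distance $5\gamma/\rho^2=1/(4d^2)$ of $\VC_J$. The convex hull of these points contains the centered ball of radius $1/(2d^{3/2})$. By cancellation, $\VC_J$ contains the centered ball of radius $1/(4d^{3/2})$, and hence the cube $\Lambda^{-1}\BC$. This is \eqref{sand}.

If an interval $J$ is not adjusted after an arrival, neither $\VC_J$ nor $\EC_J$ has changed. So \eqref{sand} holds for all intervals after each update.

\emph{4. Conservatism.} Let $J$ be a leaf. By (a) and \eqref{sand}, $c_J+\Lambda^{-1}M_J\BC_2^d\subset\pi_J\FC^\eta$. By (b) for the parent of $J$, the ellipsoid $\EC_J$ contains a translate of $\Lambda^{1-L}\pi_J\FC^\eta$. Taking differences, and using $c_J\in\pi_J\FC^\eta$, we obtain
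\[
c_J+\Lambda^{-1}M_J\BC_2^d\ \subset\ \pi_J\FC^\eta\ \subset\ c_J+2\Lambda^{L-1}M_J\BC_2^d.
\]
The ratio is $2\Lambda^L=2(4\nu)^{2L}$, and both inclusions pass to the $x_t$-component.

\emph{5. Cost.} An interval is reset at most once for each ellipsoid of its parent, and the children of the root are reset only once. An interval of depth $j$ thus has at most $(n_c+1)^j$ ellipsoids over the whole record. Each ellipsoid of a child of $I$ has at most $2d$ monitors, which receive at most $m_I+4d\le3m_I$ inequalities each. Here $m_I$ is defined as in Appendix \ref{app_main}. Altogether, the monitors receive at most
\[
6d\,\alpha L\,(n_c+1)^L\,(T+2dN)
\]
inequalities. Now $N\le2^LT$, the monitors have size at most $C_L\nu T$, and both $n_c$ and $\log(1/\gamma)$ are at most $C_L\nu^3\log(1/\eta)$. The second bound of Theorem \ref{th_mon} completes the proof of Theorem \ref{th_ell}.\qed

\section{Proofs of the results of Section \ref{sec_prop}}
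\subsection{Proof of Proposition \ref{pr_mem}}\label{app_mem}
Take $X_{\max}=1$ and write $x_0=(y,z)$. Put $\sigma_i:=i/s$. For a subset $U\subset\{1,\ldots,s\}$, send the one-sided measurements $z\ge2\sigma_iy-\sigma_i^2$, $i\in U$. Then choose $j\in\{1,\ldots,s\}$, send $y=\sigma_j$ and $z\le\sigma_j^2$, and query the time $0$. The point $(\sigma_j,\sigma_j^2)$ shows that the record is consistent.

At $y=\sigma_j$, the $i$th measurement reads $z\ge\sigma_j^2-(\sigma_j-\sigma_i)^2$. If $j\notin U$, the range of $z$ on $\XC_0$ therefore has length at least $1/s^2$, and so has its range on $\hat\XC$. If $j\in U$, then $\sigma_j^2-5\eta\le z\le\sigma_j^2+\eta$ on $\XC_0^\eta$. The range of $z$ on $\hat\XC$ then has length at most $6\Gamma\eta<1/s^2$. The memory state reached before $j$ is chosen thus determines $U$.\qed

\subsection{Proof of Proposition \ref{pr_seth}}\label{app_seth}
We use the following theorem of Abboud, Rubinstein and Williams \cite{ARW}. Under SETH, for every $\omega'>0$, no algorithm running in time $O(s^{2-\omega'})$ approximates $\max_{i,j}u_i^Tv_j$ within a constant factor, given $u_1,\ldots,u_s,v_1,\ldots,v_s\in\{0,1\}^D$ with $D=s^{o(1)}$.

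Take the state $(y,z,o)\in\R^D\times\R\times\R$, with $x_0=0$, $X_{\max}=1$ and a scalar disturbance. For $1\le k\le s$, put $\lambda_k:=(1+w_{k-1})/2\in[0,1]$ and
\[
y_k=y_{k-1}+\lambda_ku_k,\qquad z_k=z_{k-1}+\lambda_k,\qquad o_k=0.
\]
For $k=s+j$, $1\le j\le s$, keep $y$ and $z$ constant, set $o_k=v_j^Ty_{k-1}/D$, and query the time $k$. This is a consistent instance of \eqref{sys}, with $T=O(sD)$.

The box imposes exactly $\sum_k\lambda_k\le1$. So the range of $o$ on $\XC_{s+j}$ is $[0,\mu_j/D]$, where $\mu_j:=\max_iu_i^Tv_j$. At tolerance $\eta$, we have $\lambda_k\ge-\eta/2$, and each scalar equation has an error of at most $3\eta$. Consequently
\[
\sum_k\lambda_k\le1+O(s\eta),\qquad o_{s+j}=\sum_k\lambda_k\frac{u_k^Tv_j}D+O(s\eta).
\]
The range of $o$ on $\XC_{s+j}^\eta$ thus has length at most $\mu_j/D+Cs\eta$.

Choose $\eta:=1/\lceil4C\Gamma sD\rceil$, with $C\ge1$. Then $D$ times the length of the returned interval lies in $[\mu_j,\Gamma\mu_j+1/4]$. As $\mu_j$ is an integer, the integer part of this number lies in $[\mu_j,2\Gamma\mu_j]$. Taking the maximum over $j$ approximates $\max_{i,j}u_i^Tv_j$ within $2\Gamma$. We may assume $\omega<1$, and the total time is then $s^{2-\omega+o(1)}$, a contradiction.\qed

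\end{document}
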